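# A Short Convergence Analysis of the Stochastic Progressive Hedging Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Mu and Yang proposed a stochastic *progressive hedging algorithm* (PHA) for convex stochastic programs with finitely many scenarios, which solves a random fraction $\theta$ of the scenario subproblems at each iteration. Assuming a KKT point and a zero initial multiplier, they bounded the expected objective error and nonanticipativity residual of an averaged iterate by $2C/(1+\theta T)$, where $C$ is explicit. We give a short, self-contained proof, in which a Lyapunov function is read off from the subproblem itself. For a feasible starting point we obtain their residual bound and half of their objective bound. Their statement also admits starting points that satisfy the scenario constraints but violate nonanticipativity. For these we prove the objective bound unchanged, show by an example that the residual bound is false, and prove it with $4C$ in place of $2C$.

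**Keywords** Progressive hedging algorithm, stochastic programming, nonanticipativity, ergodic convergence rate, Lyapunov function.

**AMS 2010 subject classifications** 65K05, 90C15, 90C25

## 1. Introduction

Multistage stochastic programming (SP) describes decisions that are taken while random data are gradually observed. When the data have finitely many outcomes, called scenarios, one may attach a separate decision sequence to each outcome. The sequences are then linked only by nonanticipativity: two scenarios that cannot yet be told apart must receive the same decision. The *progressive hedging algorithm* (PHA) of Rockafellar and Wets [11] exploits this structure by treating the scenarios one at a time.

We first fix the model. There are $m$ scenarios, with probabilities $p_1,\dots,p_m>0$. Scenario $i$ has a decision vector $y_i\in\Re^n$, a nonempty closed convex constraint set $\mathcal C_i\subseteq\Re^n$, and a lower semicontinuous convex cost $g_i:\mathcal C_i\to\Re$. For $x,y\in\Re^{mn}$, put

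$$\langle x,y\rangle=\sum_{i=1}^m p_i\,x_i^Ty_i,\qquad g(y)=\sum_{i=1}^m p_i\,g_i(y_i),\qquad \mathcal C=\mathcal C_1\times\cdots\times\mathcal C_m .$$

Norms, orthogonal complements and projections in $\Re^{mn}$ refer to this inner product, and $\|\cdot\|_2$ is the Euclidean norm of $\Re^n$. The nonanticipative decisions form a linear subspace $\mathcal N\subseteq\Re^{mn}$, and our proofs use no other property of $\mathcal N$. The problem is

$$\min_{x,y}\ \{\,g(y)\mid x=y,\ x\in\mathcal N,\ y\in\mathcal C\,\}. \tag{1.1}$$

Mu and Yang [9] studied a variant of PHA that samples the scenarios. Their main result [9, Theorem 10] is an ergodic $O(1/(1+\theta T))$ bound, in expectation, for problems with a KKT point. Here $\theta$ is the sampled fraction and $T+1$ is the number of iterations. The purpose of this paper is to derive that bound from one short lemma. We also settle the role of the starting point, which must satisfy the scenario constraints. If it is nonanticipative as well, the theorem holds with the published constant. Otherwise the objective bound still holds, while the residual bound can fail and is restored by a factor of two.

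Section 2 recalls PHA and related methods. Section 3 states the stochastic PHA and compares our argument with earlier ones. The proof is given in Section 4, anticipative starting points are treated in Section 5, and Section 6 concludes.

## 2. PHA and its randomized relatives

Fix $\beta>0$. Given $x^k$ and a multiplier $w^k$, define $\hat y^k\in\mathcal C$ by the scenario subproblems

$$\hat y^k_i=\arg\min_{y_i\in\mathcal C_i}\ g_i(y_i)+(w_i^k)^Ty_i+\frac\beta2\|y_i-x_i^k\|_2^2,\qquad i=1,\dots,m. \tag{2.1}$$

Each has a unique solution, because its objective is lower semicontinuous and strongly convex. Starting from $x^0\in\mathcal N$ and $w^0\in\mathcal N^\perp$, PHA solves all of them and sets

$$x^{k+1}=\mathcal P_{\mathcal N}(\hat y^k),\qquad w^{k+1}=w^k+\beta(\hat y^k-x^{k+1}).$$

This is the alternating direction method of multipliers applied to (1.1); see [9, Section 2].

Several methods avoid solving every subproblem. Bareilles et al. [2] proved almost sure convergence of a randomized PHA whose updates differ from those considered here. For general linear constraints, randomized primal-dual block methods were analyzed by Gao, Xu and Zhang [6], Xu and Zhang [13], Luke and Malitsky [7] and Bilenne [3]. For saddle-point problems, see the stochastic primal-dual hybrid gradient method [4, 1] and its doubly stochastic extension [12].

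## 3. The stochastic PHA

**Algorithm 1** (Stochastic PHA, [9, Algorithm 3]). *Let $\beta>0$, and let $0<\theta<1$ with $\theta m$ an integer. Given $x^0,y^0$ and $w^0\in\mathcal N^\perp$, repeat the following for $k=0,1,\dots$*

1. *Independently of the past, draw $S_k$ uniformly from the subsets of $\{1,\dots,m\}$ of size $\theta m$.*
2. *With $\hat y^k$ as in (2.1), set*

$$y_i^{k+1}=\begin{cases}\hat y_i^k,& i\in S_k,\\ y_i^k,& i\notin S_k,\end{cases}\qquad x^{k+1}=\mathcal P_{\mathcal N}(y^{k+1}),\qquad w^{k+1}=w^k+\theta\beta\,(y^{k+1}-x^{k+1}).$$

Only the components of $\hat y^k$ indexed by $S_k$ are computed. For an integer $T\ge1$, the output is

$$\bar x^{T+1}=\frac{x^{T+1}+\theta\sum_{k=1}^Tx^k}{1+\theta T},\qquad \bar y^{T+1}=\frac{y^{T+1}+\theta\sum_{k=1}^Ty^k}{1+\theta T}. \tag{3.1}$$

The analysis in [9] follows [6]. It sums a variational inequality over all iterations, rearranges the cross terms while carrying a free multiplier, and then invokes two lemmas of [6] to substitute a random value for that multiplier. When $x^0=y^0\in\mathcal N$, Algorithm 1 is also an instance of the scheme in [13], with constraint operator $\mathcal P_{\mathcal N^\perp}$ and blocks rescaled by $\sqrt{p_i}$. Theorem 3.2 there rests on the same two lemmas. It gives the same order of convergence for the residual and for the absolute value of the expected objective error.

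The closest argument to ours is that of Luke and Malitsky [7], which builds on [8] and is extended in [3]. They observe that the multiplier is a scaled residual of an averaged iterate. They then rewrite their method as an accelerated primal scheme and, under a strict step-size condition, combine three lemmas into a bound for a quadratic penalty function. We take from them this reading of the multiplier and the penalty form of Theorem 4 below.

Our simplification is to add $\|y-y^*\|^2$ to the scaled subproblem objective and to keep the resulting separable function in one piece. Its value at the new iterate dominates the next Lyapunov value, by a projection. Its values at the old iterate and at $y^*$ combine into the current Lyapunov value, by the variance identity. No reformulation, free multiplier or summation of cross terms is needed. The other ingredients are standard: the three-point inequality (see [5]), the expectation of a separable function under block sampling (see [10]), and the passage from a penalized bound to two separate bounds, which we carry out as in [6, 9].

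## 4. Convergence analysis

As in [9], we assume that a primal-dual optimal solution exists.

**Assumption 2.** *There is a KKT point $(x^*,y^*,w^*)$ of (1.1), that is, $x^*=y^*\in\mathcal C\cap\mathcal N$, $w^*\in\mathcal N^\perp$, and*

$$g(y)-g(y^*)+\langle w^*,y-y^*\rangle\ge0\qquad\text{for all }y\in\mathcal C. \tag{4.1}$$

Fix any such point. From now on, $w^0=0$ and $x^0=y^0\in\mathcal C$. The last inclusion is implicit in [9], where the bound involves $g(y^0)$. We write $\mathbb E_k$ for expectation conditional on $S_0,\dots,S_{k-1}$. Each iterate takes finitely many values, so all expectations are finite. Put

$$F(y)=\frac2\beta\big[g(y)-g(y^*)\big],\qquad r^k=y^k-x^k,\qquad u^k=\frac{w^k}{\beta},\qquad v^k=u^k+(1-\theta)r^k .$$

Then $y^k\in\mathcal C$ and $r^k,u^k\in\mathcal N^\perp$ for all $k\geq0$, and $x^k\in\mathcal N$ for all $k\ge1$. Since $u^k=\theta\sum_{j=1}^kr^j$,

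$$v^0=0,\qquad v^{k+1}=u^k+r^{k+1},\qquad v^{T+1}=(1+\theta T)(\bar y^{T+1}-\bar x^{T+1}). \tag{4.2}$$

Up to the factor $\beta$, $v^{k+1}$ is the auxiliary multiplier in [9, (4.1)]. Our Lyapunov function is

$$V_k=F(y^k)+\|v^k\|^2+\|y^k-y^*\|^2 .$$

**Lemma 3.** *If $x^k\in\mathcal N$, then $\mathbb E_kV_{k+1}\le V_k-\theta F(y^k)-\theta^2\|r^k\|^2$.*

*Proof.* For $y\in\mathcal C$, let

$$\Phi(y)=\underbrace{F(y)+\|u^k+y-x^k\|^2}_{h(y)}+\|y-y^*\|^2 .$$

Up to an additive constant, $h$ is $2/\beta$ times the $p$-weighted sum of the objectives in (2.1). So $\hat y^k$ minimizes $h$ over $\mathcal C$. As $h-\|\cdot\|^2$ is convex, we have $h(\hat y^k)+\|\hat y^k-y^*\|^2\le h(y^*)$, that is, $\Phi(\hat y^k)\le\Phi(y^*)$. Moreover, $\Phi$ is a sum over scenarios, each of which is updated with probability $\theta$. Hence

$$\mathbb E_k\Phi(y^{k+1})=(1-\theta)\Phi(y^k)+\theta\Phi(\hat y^k)\le(1-\theta)\Phi(y^k)+\theta\Phi(y^*). \tag{4.3}$$

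On the left, $v^{k+1}=u^k+r^{k+1}$ is the projection of $u^k+y^{k+1}-x^k$ onto $\mathcal N^\perp$, so $V_{k+1}\le\Phi(y^{k+1})$. On the right, $x^k-y^*\in\mathcal N$ is orthogonal to $u^k$ and $r^k$, so

$$\begin{aligned}
\Phi(y^k)&=F(y^k)+\|u^k+r^k\|^2+\|y^k-y^*\|^2,\\
\Phi(y^*)&=\|u^k\|^2+\|x^k-y^*\|^2=\|u^k\|^2-\|r^k\|^2+\|y^k-y^*\|^2 .
\end{aligned}$$

By the variance identity

$$(1-\theta)\|u^k+r^k\|^2+\theta\|u^k\|^2=\|v^k\|^2+\theta(1-\theta)\|r^k\|^2,$$

the right side of (4.3) equals $V_k-\theta F(y^k)-\theta^2\|r^k\|^2$. □

Summation now bounds a quadratic penalty function at the output.

**Theorem 4.** *Let $x^0=y^0\in\mathcal C\cap\mathcal N$, $w^0=0$, $T\ge1$ and $s=1+\theta T$. Then*

$$\mathbb E\big[sF(\bar y^{T+1})+s^2\|\bar x^{T+1}-\bar y^{T+1}\|^2\big]\le D:=(1-\theta)F(y^0)+\|y^0-y^*\|^2. \tag{4.4}$$

*Proof.* Adding the inequalities of Lemma 3 for $k=0,\dots,T$ gives

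$$\mathbb E\Big[V_{T+1}+\theta\sum_{k=1}^TF(y^k)\Big]\le V_0-\theta F(y^0)=D .$$

By the convexity of $F$ and the last identity in (4.2), the left side is at least the left side of (4.4). □

The main result follows. It contains [9, Theorem 10] for feasible starting points, with the same constant $C$ and with the objective bound halved.

**Theorem 5.** *Let $(x^*,y^*,w^*)$ be any KKT point of (1.1). Let $x^0=y^0\in\mathcal C\cap\mathcal N$, $w^0=0$ and $T\ge1$. Then $\bar x^{T+1}\in\mathcal N$, $\bar y^{T+1}\in\mathcal C$, and*

$$\mathbb E\|\bar x^{T+1}-\bar y^{T+1}\|\le\frac{2C}{1+\theta T},\qquad \mathbb E\big|g(\bar y^{T+1})-g(y^*)\big|\le\frac{C}{1+\theta T},$$

*where*

$$C=(1-\theta)\,|g(y^0)-g(y^*)|+\frac{\max\{(\|w^*\|+0.5)^2,\ 9\|w^*\|^2\}}{2\beta}+\frac\beta2\|x^0-x^*\|^2. \tag{4.5}$$

*Proof.* The inclusions hold because (3.1) are convex combinations. With $s=1+\theta T$, put

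$$\Delta=s\big[g(\bar y^{T+1})-g(y^*)\big],\qquad R=s\|\bar x^{T+1}-\bar y^{T+1}\|,\qquad \gamma=\max\{\|w^*\|+0.5,\ 3\|w^*\|\}.$$

Multiplying (4.4) by $\beta/2$ and using $\gamma R\le\beta R^2/2+\gamma^2/(2\beta)$, we get

$$\mathbb E[\Delta+\gamma R]\le\frac{\beta D}2+\frac{\gamma^2}{2\beta}\le C. \tag{4.6}$$

Since $w^*$ is orthogonal to $\bar x^{T+1}-y^*$, (4.1) gives $\Delta\ge-\|w^*\|R$. Consequently

$$R/2\le\Delta+\gamma R\qquad\text{and}\qquad|\Delta|\le\Delta+2\|w^*\|R\le\Delta+\gamma R. \tag{4.7}$$

Taking expectations and dividing by $s$ completes the proof. □

## 5. Anticipative starting points

Unlike the original PHA, the statement of [9, Theorem 10] does not require $x^0\in\mathcal N$. Its proof does use this condition: the term $k=0$ of [9, (4.20)] relies on $\|x^1-y^1\|\le\|x^0-y^1\|$. The following example shows that the residual bound itself can fail without it.

**Example 6.** Take one stage, $n=1$ and $m=4$, with $p_i=1/4$, $\mathcal C_i=\Re$ and $g_i=0$. Then $\mathcal N$ consists of the constant vectors, and $x^*=y^*=w^*=0$ is a KKT point. Let

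$$\beta=1,\qquad\theta=\tfrac14,\qquad w^0=0,\qquad x^0=y^0=q:=\tfrac12(1,1,-1,-1).$$

Since $\|q\|^2=1/4$, formula (4.5) gives $C=1/8+1/8=1/4$.

Here $\hat y^k=x^k-w^k$, so $y^1=q$, $x^1=0$ and $w^1=q/4$. If $S_1=\{i\}$, then $y^2$ is $q$ with $q_i$ replaced by $-q_i/4$. Thus $\bar y^2=(4y^2+y^1)/5$ is $q$ with $q_i$ replaced by $0$. For every $i$, this vector has mean $\pm1/8$ and squared norm $3/16$. As $\bar x^2=\mathcal P_{\mathcal N}(\bar y^2)$, on every sample path

$$\|\bar x^2-\bar y^2\|=\sqrt{\frac3{16}-\frac1{64}}=\frac{\sqrt{11}}8>\frac25=\frac{2C}{1+\theta}.$$

So the residual bound of [9, Theorem 10] fails at $T=1$.

An anticipative start affects only the first step of our argument, and the loss is at most a factor of two.

**Theorem 7.** *Let $(x^*,y^*,w^*)$ be any KKT point of (1.1). Let $x^0=y^0\in\mathcal C$, $w^0=0$ and $T\ge1$, and define $C$ by (4.5). Then $\bar x^{T+1}\in\mathcal N$, $\bar y^{T+1}\in\mathcal C$, and*

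$$\mathbb E\|\bar x^{T+1}-\bar y^{T+1}\|\le\frac{4C}{1+\theta T},\qquad \mathbb E\big|g(\bar y^{T+1})-g(y^*)\big|\le\frac{2C}{1+\theta T}.$$

*Proof.* Put $d=\|y^0-y^*\|$ and $b=2\|w^*\|/\beta$, and let $\Phi$ be the function in the proof of Lemma 3 for $k=0$. The derivation of (4.3) did not use $x^0\in\mathcal N$. Since $u^0=r^0=0$, we have $\Phi(y^*)=d^2$, and the right side of (4.3) equals $D$. Also $v^1=r^1$, so $V_1\le\Phi(y^1)+\|r^1\|^2$. Hence $\mathbb EV_1\le D+\mathbb E\|r^1\|^2$.

Lemma 3 still applies for $k=1,\dots,T$. Summing as in Theorem 4, and keeping the term $-\theta^2\|r^1\|^2$, we obtain (4.4) with $D$ replaced by

$$D+(1-\theta^2)\,\mathbb E\|r^1\|^2 .$$

It remains to bound the extra term. Let $t=\|\hat y^0-y^*\|$. By (4.1), $F(\hat y^0)\ge-bt$, and therefore

$$t^2-bt\le\Phi(\hat y^0)\le\Phi(y^*)=d^2 .$$

This forces $t\le d+b$. Since $\|r^1\|$ is the distance from $y^1$ to $\mathcal N$, and $2\theta db\le\theta^2d^2+b^2$,

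$$\mathbb E\|r^1\|^2\le\mathbb E\|y^1-y^*\|^2\le(1-\theta)d^2+\theta(d+b)^2\le(1+\theta^2)d^2+2b^2 .$$

Thus

$$\frac\beta2(1-\theta^2)\,\mathbb E\|r^1\|^2\le\frac\beta2d^2+\frac{4\|w^*\|^2}{\beta}\le C .$$

So (4.6) holds with $2C$ in place of $C$. The inclusions and (4.7) did not use $x^0\in\mathcal N$, and the conclusion follows. □

## 6. Concluding remarks

The ergodic rate of the stochastic PHA follows from one comparison, $\Phi(\hat y^k)\le\Phi(y^*)$, averaged over the sample. For feasible starting points this proves the theorem of Mu and Yang with its original constant. For starting points in $\mathcal C\setminus\mathcal N$, their objective bound remains valid and their residual bound needs a larger constant. We do not claim that $4C$ is the best one.

The proofs use the sampling rule only through the condition that, given the past, each scenario is selected with probability $\theta$. They therefore also cover independent selection of the scenarios, as well as the deterministic case $\theta=1$.
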